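# Half-Denoising in Wasserstein Distance: A Short Proof with Higher-Order Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Half-denoising moves a noisy sample halfway towards its posterior mean. Beyler and Bach (2025a) proved that, for a regular density and Gaussian noise of variance $\sigma^2$, it recovers the data distribution up to $O(\sigma^4)$ in Wasserstein-2 distance. We give a short, self-contained proof of this theorem, under the same assumptions and with a slightly smaller constant. The proof works with derivatives of the density instead of derivatives of its logarithm. These commute with the addition of noise, so a single contraction lemma replaces the nine-term posterior expansion of the original argument. With two further integrations by parts, we also remove the assumption on the Hessian and the explicit dependence on the dimension.

## 1. Introduction

The elementary operation of a score-based generative model (Song et al., 2021) is to move a noisy sample along the gradient of the log-density of the noisy data. This paper concerns the accuracy, in distribution, of one such move.

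Let $X\in\mathbb R^d$ be an integrable random variable with density $p_X$, and let $Y=X+\sigma G$, where $G\sim\mathcal N(0,I)$ is independent of $X$. Consider the denoisers
$$
\varphi_\alpha(y)=y+\alpha\sigma^2\nabla\log p_Y(y).
$$
Tweedie's formula (see Efron, 2011) identifies $\varphi_1(Y)$ with $\mathbb E[X\mid Y]$. Hyvärinen (2024) observed that *half-denoising*, $\alpha=1/2$, reproduces the characteristic function of $X$ up to $O(\sigma^4)$. The main theorem of Beyler and Bach (2025a, Section 3.3, Proposition 5) gives this rate in Wasserstein distance. It states that if $\log p_X\in\mathcal C^3(\mathbb R^d)$ and the moments
$$
C_1=\mathbb E|\nabla\log p_X(X)|^6,\qquad
C_2=\mathbb E|\nabla^2\log p_X(X)|_{\rm op}^3,\qquad
C_3=\mathbb E|\nabla\Delta\log p_X(X)|^2
$$
are finite, then
$$
W_2\big(\mathcal L(X),\mathcal L(\varphi_{1/2}(Y))\big)\le\frac{\sqrt3}{4}\,\kappa\,\sigma^4,
\qquad
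\kappa=\sqrt{4C_1+(2d^2+5)C_1^{1/3}C_2^{2/3}+C_3}.
\tag{1}
$$

Their proof couples the two laws through the diffusion ODE. Its difficult step, their Lemma 4, bounds the acceleration of this ODE uniformly in the noise level. For this, they expand the first three derivatives of the noisy log-density in posterior moments, and estimate the nine resulting terms one by one.

Is this expansion necessary? Its length comes from the logarithm, which does not commute with convolution. We keep their coupling, but write the acceleration with the *higher-order scores* $Dp/p$, where $D$ is a differential operator with constant coefficients. Adding noise acts on each of these as a plain conditional expectation, whatever the order of $D$. No conditional expectation then has to be differentiated.

This property of the ordinary score goes back to Stam (1959) and Blachman (1965), and Beyler and Bach use it at first order. Higher-order scores on the real line, and the convexity of their second moments, are studied by Bobkov (2024). The work closest to our computation is that of Liang (2025b), who expands the one-dimensional optimal transport map in these scores. His second coefficient is, up to sign, the case $d=1$ of our formula (4), but his Wasserstein estimate assumes a compactly supported density bounded from below. In higher dimension, Liang (2025a) measures the error through smooth test functions and the Monge–Ampère equation. Finally, Beyler and Bach (2025b) and Brosse and Dalalyan (2026) control the discretization of the same ODE without assuming smooth data. Their bounds on the acceleration diverge as the noise vanishes, so they do not give (1).

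**Contributions.**

- We prove (1), with $3/8$ in place of $\sqrt3/4$, from the quotient rule and one contraction lemma. The argument covers all distances $W_q$ at once and allows densities that vanish. It uses neither posterior covariance formulas nor stochastic calculus (Section 3).
- As a complement, which the proof of (1) does not use, we show that the error is at most $(\sqrt{C_1}+\sqrt{C_3})\,\sigma^4$, with no assumption on $C_2$ (Section 4).

## 2. Notations

- $|\cdot|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|U\|_r=(\mathbb E|U|^r)^{1/r}$ for a random variable $U$.
- $\mathcal L(U)$ is the law of $U$, and $U\sim V$ means $\mathcal L(U)=\mathcal L(V)$. For $q\ge1$, $W_q(\mu,\nu)$ is the infimum of $\|U-V\|_q$ over pairs with laws $\mu$ and $\nu$.
- $X_t=X+\sqrt t\,G$ has density $p_t$, so that $p_0=p_X$ and $X_{\sigma^2}=Y$. For $t>0$, we have $p_t=p_0*\gamma_t$, where $\gamma_t$ is the density of $\mathcal N(0,tI)$. This function is positive, smooth in $(t,x)$, and solves the heat equation $\partial_tp_t=\frac12\Delta p_t$.
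- A function $f_t$ on $\mathbb R^d$ attached to time $t$ is measured under $p_t$: we write $\|f_t\|_r$ for $\|f_t(X_t)\|_r$.
- The three scores that we need are
$$
s_t=\frac{\nabla p_t}{p_t},\qquad
M_t=\frac{\nabla^2p_t+(\Delta p_t)I}{p_t},\qquad
T_t=\frac{\nabla\Delta p_t}{p_t}.
$$
At $t=0$, such ratios are set to zero where $p_0$ vanishes.

As in Beyler and Bach (2025a), $X$ is integrable throughout.

## 3. Half-Denoising is Controlled by Three Scores

We first show that noise reduces the moments of every higher-order score (Section 3.1). We then express the error of half-denoising through $s_t$, $M_t$ and $T_t$ (Section 3.2), and deduce (1) (Section 3.3). The proofs are in Appendices A and B.1–B.3.

### 3.1 Noise Contracts Scores of Every Order

Differentiation commutes with convolution, and dividing a convolution by $p_t$ turns it into a posterior mean. This gives the following lemma.

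**Lemma 1.** *Let $D$ be a linear differential operator of order $k$ with constant scalar, vector or matrix coefficients, and let $r\ge1$. Assume that $p_0\in\mathcal C^k(\mathbb R^d)$ and $\|Dp_0/p_0\|_r<\infty$. Then, for all $t>0$,*
$$
\frac{Dp_t}{p_t}(X_t)=\mathbb E\Big[\frac{Dp_0}{p_0}(X)\,\Big|\,X_t\Big],
\qquad\text{and hence}\qquad
\Big\|\frac{Dp_t}{p_t}\Big\|_r\le\Big\|\frac{Dp_0}{p_0}\Big\|_r.
$$

### 3.2 The Half-Denoised Point Barely Moves Along the Diffusion ODE

Following Beyler and Bach (2025a), we link the noise levels by the ODE of Song et al. (2021),
$$
\frac{dx_t}{dt}=-\frac12s_t(x_t),\qquad x_{\sigma^2}=Y.
\tag{2}
$$

**Lemma 2.** *Equation (2) has a unique solution on $(0,\sigma^2]$, and $x_t\sim X_t$ for every $t$ in this interval.*

If $g_t$ is any smooth solution of the heat equation, the chain rule gives
$$
2\,\frac d{dt}\,g_t(x_t)=(\Delta g_t-s_t\cdot\nabla g_t)(x_t).
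\tag{3}
$$
Both the numerator and the denominator of $s_t=\nabla p_t/p_t$ are such solutions. By the quotient rule, with all functions evaluated at $x_t$,
$$
2\,\frac d{dt}\,s_t(x_t)
=\frac{\nabla\Delta p_t-(\nabla^2p_t)\,s_t}{p_t}-s_t\,\frac{\Delta p_t-s_t\cdot\nabla p_t}{p_t}
=T_t-M_ts_t+|s_t|^2s_t=:A_t.
\tag{4}
$$

Now consider the half-denoised point $z_t=x_t+\frac t2s_t(x_t)$. It equals $\varphi_{1/2}(Y)$ at $t=\sigma^2$, and its law approaches that of $X$ as $t\to0$. When we differentiate it, the two terms $\pm\frac12s_t(x_t)$ cancel, which leaves
$$
\frac{dz_t}{dt}=\frac t4A_t(x_t).
\tag{5}
$$
Lemma 1 controls every factor of $A_t$, so integrating (5) gives the following bound.

**Proposition 3.** *Let $q\ge1$ and $p_X\in\mathcal C^3(\mathbb R^d)$. If the three norms below are finite, then for all $\sigma>0$,*
$$
W_q\big(\mathcal L(X),\mathcal L(\varphi_{1/2}(Y))\big)\le\frac{J_q}8\,\sigma^4,
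\qquad
J_q=\|T_0\|_q+\|M_0\|_{3q/2}\,\|s_0\|_{3q}+\|s_0\|_{3q}^3.
$$

### 3.3 The Theorem of Beyler and Bach Follows

It remains to compare $J_2$ with $\kappa$. This step involves only the clean density.

**Theorem 4.** *Assume that $p_X\in\mathcal C^3(\mathbb R^d)$ and that $C_1$, $C_2$, $C_3$ are finite. Then $J_2\le3\kappa$, and therefore, for all $\sigma>0$,*
$$
W_2\big(\mathcal L(X),\mathcal L(\varphi_{1/2}(Y))\big)\le\frac38\,\kappa\,\sigma^4.
$$

Since $3/8<\sqrt3/4$, and since $\log p_X\in\mathcal C^3$ implies $p_X\in\mathcal C^3$, this contains (1).

**Remarks.**

- The derivatives of $\log p_X$ are only needed on $\{p_X>0\}$. Theorem 4 thus covers the compactly supported example $p_X(x)\propto e^{-1/(1-x^2)}\mathbb 1_{|x|<1}$ discussed by Beyler and Bach (2025a).
- The proof gives $\mathbb E|\frac d{dt}s_t(x_t)|^2=\frac14\|A_t\|_2^2\le\frac94\kappa^2$. This is their Lemma 4, with the same constant.
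- We bound $J_q$ for every $q\ge1$ in (8) below. This gives the $O(\sigma^4)$ rate in $W_q$ of their Appendix D, under the same moment conditions.
- Their $O(\sigma^2)$ bound for general $\alpha$ also follows. Let $p_X\in\mathcal C^1$ with $\|s_0\|_2^2\le C$. By (2) and Lemmas 1 and 2, $\|x_\delta-\varphi_\alpha(Y)\|_2\le(\frac12+|\alpha|)\sqrt C\,\sigma^2$ for $0<\delta<\sigma^2$. Letting $\delta\to0$ gives
$$
W_2\big(\mathcal L(X),\mathcal L(\varphi_\alpha(Y))\big)\le\big(\tfrac12+|\alpha|\big)\sqrt C\,\sigma^2\le\sqrt{\tfrac{(1+4\alpha^2)C}{2}}\;\sigma^2.
$$

## 4. The Assumption on the Hessian is Not Needed

The Hessian enters $A_t$ only through its trace and its product with the score. Integration by parts controls both in terms of first and third derivatives. At the cost of larger numerical factors on $C_1$ and $C_3$, the middle term of $\kappa$ can therefore be dropped.

**Proposition 5.** *Assume that $\log p_X\in\mathcal C^3(\mathbb R^d)$ and that $C_1$ and $C_3$ are finite. Then, for all $\sigma>0$,*
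$$
W_2\big(\mathcal L(X),\mathcal L(\varphi_{1/2}(Y))\big)\le\big(\sqrt{C_1}+\sqrt{C_3}\big)\,\sigma^4.
$$

The proof is in Appendix B.4. The dimension now enters only through the two moments.

## 5. Conclusion

The rate $\sigma^4$ of half-denoising comes from two facts. The half-denoised point moves along the diffusion ODE with velocity $t/4$ times a polynomial in three scores, and noise can only decrease the moments of these scores.

The dependence on the dimension remains to be understood. For standard Gaussian data, our constants grow like $d^{3/2}$, whereas the true error is asymptotic to $\sqrt d\,\sigma^4/8$ as $\sigma\to0$. It would also be natural to apply Lemma 1 to the higher-order denoisers of Liang (2025a,b).

## Appendix A. The Diffusion ODE

Lemma 2 is standard, and we prove it for completeness. The linear growth of the score used here is also known (see Polyanskiy and Wu, 2016).

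**Proof of Lemma 2.** Fix $x\in\mathbb R^d$ and let $\rho=|x-X|$. Differentiating $p_t(x)=\mathbb E[\gamma_t(x-X)]$ gives
$$
t\,|s_t(x)|\le\frac{\mathbb E[\rho\,e^{-\rho^2/2t}]}{\mathbb E[e^{-\rho^2/2t}]}\le\mathbb E[\rho]\le|x|+\mathbb E|X|,
$$
because $\rho$ has nonpositive covariance with a decreasing function of itself. The vector field in (2) is therefore smooth, with linear growth on compact subintervals of $(0,\sigma^2]$. It generates diffeomorphisms $\Phi_t$ of $\mathbb R^d$ with $\Phi_{\sigma^2}=\mathrm{id}$, and $x_t=\Phi_t(Y)$.

By (3) with $g_t=p_t$, and then by Liouville's formula,
$$
\frac d{dt}\log p_t(\Phi_t(y))=\frac12(\nabla\cdot s_t)(\Phi_t(y))=-\frac d{dt}\log\det\nabla\Phi_t(y).
$$
Hence $p_t(\Phi_t(y))\det\nabla\Phi_t(y)=p_{\sigma^2}(y)$. By change of variables, $\Phi_t(Y)$ has density $p_t$. ∎

## Appendix B. Proofs

### B.1 Proof of Lemma 1

Let $R=Dp_0/p_0$. Then $Dp_0=Rp_0$ almost everywhere. (If $p_0$ has zeros, apply $k$ times the fact that the gradient of a $\mathcal C^1$ function vanishes almost everywhere on its zero set.) In particular, $Dp_0$ is integrable.

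Let $f$ be smooth with compact support, and let $D^*$ be the entrywise formal adjoint of $D$. For every $u\in\mathbb R^d$, integration by parts gives
$$
\int p_0(x)\,D^*f(x+u)\,dx=\int R(x)p_0(x)\,f(x+u)\,dx.
$$
Integrating against $\gamma_t(u)\,du$ and using Fubini's theorem, we get $Dp_t=(Rp_0)*\gamma_t$. By Bayes' rule,
$$
\frac{Dp_t}{p_t}(y)=\int R(x)\,\frac{p_0(x)\gamma_t(y-x)}{p_t(y)}\,dx=\mathbb E[R(X)\mid X_t=y].
$$
The norm bound is Jensen's inequality. ∎

### B.2 Proof of Proposition 3

Let $0<\delta<\sigma^2$. By Lemma 2, $z_\delta\sim X+\sqrt\delta\,G+\frac\delta2s_\delta(X_\delta)$. The triangle inequality, (5) and Minkowski's integral inequality then give
$$
W_q\big(\mathcal L(X),\mathcal L(z_{\sigma^2})\big)
\le\sqrt\delta\,\|G\|_q+\frac\delta2\|s_\delta\|_q+\int_\delta^{\sigma^2}\frac t4\,\|A_t\|_q\,dt.
$$
By Lemma 1, $\|s_\delta\|_q\le\|s_0\|_q<\infty$. Letting $\delta\to0$, we obtain
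$$
W_q\big(\mathcal L(X),\mathcal L(\varphi_{1/2}(Y))\big)\le\frac{\sigma^4}8\,\sup_{t>0}\|A_t\|_q.
\tag{6}
$$
Finally, (4), Hölder's inequality and Lemma 1 give
$$
\|A_t\|_q\le\|T_t\|_q+\|M_t\|_{3q/2}\,\|s_t\|_{3q}+\|s_t\|_{3q}^3\le J_q.\qquad∎
$$

### B.3 Proof of Theorem 4

We drop the index $0$ and work on $\{p>0\}$. Write $\ell=\log p$, $H=\nabla^2\ell$ and $m=\Delta p/p$. Differentiating $\nabla p=ps$ and $\Delta p=pm$ gives
$$
m=\operatorname{tr}H+|s|^2,\qquad
M=H+ss^\top+mI,\qquad
T=\nabla m+ms,\qquad
\nabla m=\nabla\Delta\ell+2Hs.
\tag{7}
$$
Let $a=\|s\|_{3q}$, $b=\|H\|_{3q/2}$ and $c=\|\nabla\Delta\ell\|_q$. Since $|\operatorname{tr}H|\le d\,|H|$, we have $\|m\|_{3q/2}\le db+a^2$. Hence $\|M\|_{3q/2}\le(d+1)b+2a^2$ and, by Hölder's inequality, $\|T\|_q\le c+(d+2)ab+a^3$. It follows that
$$
J_q\le c+(2d+3)\,ab+4a^3.
\tag{8}
$$

For $q=2$, we have $a^6=C_1$, $b^3=C_2$ and $c^2=C_3$, so $\kappa$ is the length of the vector $v=(c,\ \sqrt{2d^2+5}\,ab,\ 2a^3)$. Moreover, $4(2d^2+5)-(2d+3)^2=(2d-3)^2+2>0$. Thus $J_2\le(1,2,2)\cdot v\le3\kappa$, and Proposition 3 concludes. ∎

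### B.4 Proof of Proposition 5

We keep the notation of (7). In this notation, the field (4) is
$$
A=\nabla m-Hs=\nabla\Delta\ell+Hs.
\tag{9}
$$

**Lemma 6.** *Let $p=e^\ell$ be a probability density with $\ell\in\mathcal C^3(\mathbb R^d)$ and $\|s\|_6\le a<\infty$, all norms being taken under $p$. Let $F$ be either $\nabla\Delta\ell$ or $\nabla m$. Then*
$$
\|Hs\|_2\le\tfrac12\big(a^3+\|F\|_2\big),
\qquad
a\,\|m\|_3\le a^3+\tfrac12\|\nabla m\|_2.
$$

**Proof.** In each inequality, we may assume that the right-hand side is finite. Let $\chi_n=\chi(\cdot/n)$, where $\chi$ is smooth, compactly supported, $[0,1]$-valued and equal to $1$ near the origin. Then $\eta_n=\sup|\nabla\chi_n|\to0$.

For the first inequality, we have $\nabla\cdot(pH)=pA$ by (9), so
$$
\frac1p\nabla\cdot\big(p\,|s|^2Hs\big)
=|s|^2\,s\cdot A+|s|^2\operatorname{tr}(H^2)+2|Hs|^2
\ge3|Hs|^2-|s|^3\big(|F|+|Hs|\big).
$$
Multiply by $\chi_n^2p$ and integrate by parts. With $y_n=\|\chi_nHs\|_2$ and $f=\|F\|_2$, the Cauchy–Schwarz inequality gives
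$$
3y_n^2\le a^3(f+y_n)+2\eta_na^2y_n.
$$
So $(y_n)$ is bounded, and $y=\|Hs\|_2$ is finite by Fatou's lemma. In the limit, $3y^2-a^3y-a^3f\le0$. This polynomial in $y$ equals $(a^6+3f^2)/4\ge0$ at $(a^3+f)/2$ and is strictly increasing beyond that point. Hence $y\le(a^3+f)/2$.

For the second inequality, we start from
$$
\frac1p\nabla\cdot\big(m|m|\,\nabla p\big)=|m|^3+2|m|\,\nabla m\cdot s.
$$
Multiply by $\chi_n^3p$ and integrate by parts. With $w_n=\|\chi_nm\|_3$, Hölder's inequality gives
$$
w_n^3\le2a\,\|\nabla m\|_2\,w_n+3\eta_n\,a\,w_n^2.
$$
Passing to the limit as before, we get $\|m\|_3^2\le2a\|\nabla m\|_2$. Therefore $a\|m\|_3\le\sqrt{2a^3\|\nabla m\|_2}\le a^3+\frac12\|\nabla m\|_2$. ∎

**Proof of Proposition 5.** Let $a=C_1^{1/6}$ and $c=C_3^{1/2}$. At time $0$, (7) and Lemma 6 give successively
$$
\|\nabla m_0\|_2\le2c+a^3,\qquad
a\,\|m_0\|_3\le c+\tfrac32a^3,\qquad
\|T_0\|_2\le3c+\tfrac52a^3.
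$$
For $t>0$, Lemma 1 applied to $D=\nabla$, $\Delta$ and $\nabla\Delta$ gives $\|s_t\|_6\le a$ and
$$
\|\nabla m_t\|_2=\|T_t-m_ts_t\|_2\le\|T_0\|_2+a\,\|m_0\|_3\le4c+4a^3.
$$
By (9), and Lemma 6 applied to $p_t$ with $F=\nabla m_t$,
$$
\|A_t\|_2\le\tfrac32\|\nabla m_t\|_2+\tfrac12a^3\le6c+\tfrac{13}2a^3\le8(c+a^3).
$$
We conclude with (6) for $q=2$, whose proof used no moment assumption on the scores other than $\|s_0\|_2<\infty$. ∎

## References

E. Beyler and F. Bach. Optimal denoising in score-based generative models: The role of data regularity. *Journal of Machine Learning Research*, 26, 2025a. arXiv:2503.12966.

E. Beyler and F. Bach. Convergence of deterministic and stochastic diffusion-model samplers: A simple analysis in Wasserstein distance. arXiv:2508.03210, 2025b.

N. M. Blachman. The convolution inequality for entropy powers. *IEEE Transactions on Information Theory*, 11(2):267–271, 1965.

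S. G. Bobkov. Fisher-type information involving higher order derivatives. arXiv:2412.10200, 2024.

N. Brosse and A. S. Dalalyan. Universal local error and realized amplification for the first-order EDM predictor. arXiv:2610.10190, 2026.

B. Efron. Tweedie's formula and selection bias. *Journal of the American Statistical Association*, 106(496):1602–1614, 2011.

A. Hyvärinen. A noise-corrected Langevin algorithm and sampling by half-denoising. arXiv:2410.05837, 2024.

T. Liang. Distributional shrinkage I: Universal denoiser beyond Tweedie's formula. arXiv:2511.09500, 2025a.

T. Liang. Distributional shrinkage II: Higher-order scores encode Brenier map. arXiv:2512.09295, 2025b.

Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Transactions on Information Theory*, 62(7):3992–4002, 2016.

Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. In *International Conference on Learning Representations*, 2021.

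A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 2(2):101–112, 1959.
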